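# Measuring the missing mass of slowly mixing processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case generalization error of a Lipschitz class is given by the missing mass of the sample path. We determine how accurately it can be estimated, from both sides, when the mixing coefficient controls only a single future observation. For mixing time $\tau$ we give an estimator with mean squared error of order $(\tau/n)\ln(n/\tau)$, independent of dimension. The logarithm is absent for iid data and for countable Markov chains, but here it is necessary, already for a discrete alphabet and $\tau=2$. For slowly mixing processes in Hilbert space the estimator is asymptotically minimax, including the constant. No estimator has exponential tails, and the windowed Good-Turing estimator can tend to zero while the missing mass tends to one.

## 1 Introduction

When a generalization bound is large, the fault may lie with the data or with the bound. To tell which, one needs an estimate that is accurate in both directions. For the path-based bounds of Maurer [11] the quantity to estimate is the missing mass
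$$M=\pi\{y: d(y,X_i)>t\text{ for } i=1,\dots,n\},$$
where $X_1,\dots,X_n$ is a path of a stationary process with marginal $\pi$ in a metric space. This is exactly the largest probability with which a 1-Lipschitz function exceeds its maximum on the path by more than $t$. For the discrete metric it is the classical probability of an unseen species.

The dependence assumption of [11] is weak. The usual $\varphi$-mixing coefficient compares the past with the entire future [3], while that of [11] compares it with one future observation. We call this *one-point mixing*. Similar conditions are used for online algorithms ([1], [2]). The statistic $G_t$ of [11] counts how often an observation is far from all its sufficiently old predecessors, and it estimates $M$ only from above. For $n$ independent uniform draws from $n$ symbols it tends to $1-1/e$, whereas $M$ tends to $1/e$. A two-sided estimate is given in [11] only for iid data. So we ask: *does one-point mixing suffice to measure the missing mass, and with what accuracy?*

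Under stronger assumptions much is known. For iid discrete data the Good-Turing estimator [5] has exponential tails [12], and its mean squared error, of order $1/n$, is minimax including the constant [18]. The rate persists in metric spaces, by an argument of Chatterjee given in [10]. For Markov chains Pananjady, Muthukumar and Thangaraj [16] delete a window around each test point and obtain $(\tau/n)\ln(n/\tau)$, and Skorski [17] has recently removed the logarithm. Related estimators are studied under $\alpha$- and $\beta$-mixing of the entire future in [13] and [14]. These methods test each observation against later ones as well as earlier ones. We will see that under one-point mixing this can fail completely. Holding out a final segment of the path remains valid, but the resulting bound on the mean squared error is only of order $\sqrt{\tau/n}$ (compare [10], Theorem 2.2, and [17], Section 3.3).

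To state the answer in its simplest case, suppose that each $X_k$ is independent of $(X_i)_{i\le k-\tau}$. Let $\mathcal R(n,\tau)$ be the minimax mean squared error for $M$ over such processes in Hilbert space. Then
$$\mathcal R(n,\tau)=(1+o(1))\,\frac{\tau}{n}\ln\frac n\tau\qquad\text{as }\tau\to\infty\text{ and } n/\tau\to\infty .$$
The upper bound needs no geometric assumption. Up to a constant factor the lower bound holds for every $\tau\ge2$, and for the classical missing mass. Moreover, for failure probabilities $\delta$ from a small constant down to order $1/\tau$, the number of observations needed for a small error $\epsilon$ is of order
$$\frac{\tau\ln(1/\epsilon)}{\delta\,\epsilon^{2}} .$$

These processes consist of $\tau$ interleaved iid sequences, so the classical uniform laws of large numbers hold for them with $n/\tau$ in place of $n$. For the missing mass this substitution gives the wrong rate and the wrong dependence on $\delta$.

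## 2 Notation and preliminaries

We write $[m]=\{1,\dots,m\}$, $\mathbf 1A$ for the indicator of $A$, and $\pi h=\int h\,d\pi$. The letters $c,C$ denote positive universal constants, which may change between occurrences.

The process $\mathbf X=(X_i)_{i\in\mathbb Z}$ is stationary with marginal $\pi$ on a standard Borel space $\mathcal X$, and $\sigma_k$ is generated by $(X_i)_{i\le k}$. The one-point coefficients are
$$\varphi(s)=\sup\{|\Pr(X_s\in A\mid E)-\pi(A)|: A\text{ measurable},\ E\in\sigma_0,\ \Pr E>0\}.$$
Up to a shift of the lag by one, this is the definition in [11]. The coefficients are nonincreasing. Almost surely, the law of $X_k$ given $\sigma_{k-s}$ is within total variation distance $\varphi(s)$ of $\pi$. We let $\mathcal P_\tau$ be the class of stationary processes with $\varphi(\tau)=0$.

Fix a measurable $g:\mathcal X\times\mathcal X\to[0,\infty]$, not necessarily symmetric, and $t>0$. Put
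$$B(x)=\{y:g(y,x)\le t\},\qquad M_j=1-\pi\Big(\bigcup_{i\in[j]}B(X_i)\Big),\qquad M=M_n .$$
The *discrete case* is $\mathcal X=\mathbb N$ with $B(x)=\{x\}$. An *estimator* is a measurable function $T$ of the sample $(X_1,\dots,X_n)$. It may depend on $\tau$, but not otherwise on the process.

Our examples are built from *blocks*, that is, words of $\tau$ letters from $\mathcal X$.

**Lemma 2.1.** *Take a stationary sequence of blocks in which every letter has law $\pi$ given all earlier blocks. Concatenate the blocks and shift time by an independent offset, uniform on $[\tau]$. The resulting process is in $\mathcal P_\tau$.*

*Proof.* The offset makes the process stationary. Given the offset, all $X_i$ with $i\le k-\tau$ lie in earlier blocks than $X_k$. ∎

The joint law of the letters within a block may depend on the past in any way. The sample meets at most $N:=\lceil n/\tau\rceil+1$ blocks. Since the offset is independent of the blocks, we can number them so that time $n$ lies in block $0$, without changing their law.

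## 3 First covers and generalization

We split the covered set according to which observation covered it first, and measure each piece using later observations only.

**Definition 3.1.** For $n\ge3\tau$ let $m=n-2\tau$, $n_j=n-\tau-j+1$ and $D_j=B(X_j)\setminus\bigcup_{i\in[j-1]}B(X_i)$. The *first-cover estimator* is
$$F=1-\sum_{j=1}^m\frac1{n_j}\sum_{k=j+\tau}^n\mathbf 1\{X_k\in D_j\}.$$

**Theorem 3.2.** *Let $\mathbf X$ be stationary and $n\ge3\tau$.*

*(i) With $\kappa=\min\{\tau,\ 1+6\sum_{s=1}^{\tau-1}\sqrt{\varphi(s)}\}$,*
$$\|F-M\|_2\le\sqrt{\kappa\Big(\frac{\ln(n/\tau)}{n-2\tau}+\frac{2\varphi(\tau)}{\tau}\Big)}+\sqrt{\frac{2\tau}n}+\varphi(\tau)\ln\frac{en}\tau .$$

*(ii) If $\varphi(\tau)=0$, then for $0<\epsilon\le1$,*
$$\Pr\{|F-M|>\epsilon\}\le C\,\frac{\tau\ln(e/\epsilon)}{n\epsilon^2}.$$

**Remark 1.** Let $(g,\Phi)$ be a gauge pair for a loss class $\mathcal F$ in the sense of [11], so that $f(y)\le g(y,x)+\Phi(f,x)$. Make the dependence of $M$ and $F$ on $t$ explicit. Minimizing over the sample points gives
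$$\sup_{f\in\mathcal F}\pi\Big\{f>\max_{i\in[n]}\Phi(f,X_i)+t\Big\}\le M(t),\qquad \sup_{f\in\mathcal F}\Big(\pi f-\max_{i\in[n]}\Phi(f,X_i)\Big)\le\int_0^{\|g\|_\infty}M(t)\,dt .$$
For the class of all nonnegative $L$-Lipschitz functions, with $g=Ld$ and $\Phi(f,x)=f(x)$, both are equalities, attained by $f=L\min_i d(\cdot,X_i)$. So $F(t)$ estimates the worst probability of an excessive loss from both sides. For bounded $g$ its integral does the same for the worst risk gap. By Minkowski's inequality the error is at most $\|g\|_\infty$ times the bound in (i).

**Remark 2.** Suppose that $\varphi(s)\le2^{-\lfloor s/\tau_0\rfloor}$ for all $s$, and $n\ge C\tau_0$. Then $\kappa\le22\tau_0$, and the choice $\tau=\tau_0\lceil\log_2(n/\tau_0)\rceil$ gives
$$\mathbb E(F-M)^2\le C\,\frac{\tau_0}n\ln\frac n{\tau_0}.$$
This class contains $\mathcal P_{\tau_0}$, so by Theorem 4.2 the rate is minimax for $\tau_0\ge2$. If we only know that $\varphi(s)\to0$, then $F$ is consistent when $\tau/n$ tends to zero slowly enough.

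**Remark 3.** If we extend the outer sum to $j\le n-\tau$ and replace every $n_j$ by $n-\tau$, we recover $G_t$. The bias of $G_t$ thus comes from underweighting the late pieces, which are tested less often.

**Remark 4.** Evaluating each increment of a telescoping sum on the subsequent data is the principle of the cram method of Jia, Imai and Li [7] for bandit policies. Their analysis assumes that the expected increments decay faster than $j^{-1-\eta}$ for some $\eta>0$. Here they can be of order $1/n$ up to the last observation, and this produces the logarithm.

In place of a stability assumption we use a consequence of stationarity that goes back to Kac [8]. Its combination with Chebyshev's sum inequality also appears in [17].

**Lemma 3.3.** *Let $a_j=\mathbb E\,\pi(D_j)$. If $0\le w_1\le\dots\le w_l$, then $\sum_{j\le l}a_jw_j\le l^{-1}\sum_{j\le l}w_j$.*

*Proof.* The set $D_{j+1}$ is contained in $B(X_{j+1})\setminus\bigcup_{i=2}^jB(X_i)$, whose measure has expectation $a_j$ by stationarity. So $a_j$ is nonincreasing. The $D_j$ are disjoint, so $\sum_j a_j\le1$. Now apply Chebyshev's sum inequality. ∎

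*Proof of Theorem 3.2.* Since $0\le M_m-M\le1$, the lemma gives
$$\mathbb E(M_m-M)^2\le\sum_{j=m+1}^na_j\le\frac{2\tau}n. \tag{1}$$
For $\tau<k\le n$ define the $\sigma_{k-\tau}$-measurable function
$$h_k=\sum_{j\le\min\{m,k-\tau\}}\frac{\mathbf 1D_j}{n_j}.$$
Each $D_j$ occurs in $n_j$ of these functions, so
$$M_m-F=\sum_k\big(h_k(X_k)-\pi h_k\big).$$
By disjointness $0\le h_k\le c_k:=1/\max\{\tau,n-k+1\}$. Note that $\sum c_k\le\ln(en/\tau)$ and $\sum c_k^2\le2/\tau$.

(i) Let $\zeta_k=h_k(X_k)-\mathbb E[h_k(X_k)\mid\sigma_{k-\tau}]$. The conditional expectation is within $\varphi(\tau)c_k$ of $\pi h_k$, whence
$$\Big|M_m-F-\sum_k\zeta_k\Big|\le\varphi(\tau)\ln\frac{en}\tau. \tag{2}$$
The $n_j$ decrease from $n-\tau$ to $\tau+1$. Applying the lemma with $w_j=1/n_j$ gives
$$\sum_k\mathbb E\zeta_k^2\le\sum_k\big(\mathbb E\,\pi h_k^2+\varphi(\tau)c_k^2\big)\le\sum_{j\le m}\frac{a_j}{n_j}+\frac{2\varphi(\tau)}\tau\le\frac{\ln(n/\tau)}m+\frac{2\varphi(\tau)}\tau. \tag{3}$$
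In view of (1)–(3) it remains to show that $\mathbb E(\sum\zeta_k)^2\le\kappa\sum\mathbb E\zeta_k^2$. Along each residue class modulo $\tau$ the $\zeta_k$ are martingale differences. The Cauchy-Schwarz inequality over the classes gives the claim with the factor $\tau$.

For the other factor we adapt the proof of Ibragimov's covariance inequality [6]. Terms at distance $\tau$ or more are orthogonal. For $0<s<\tau$ let $P$ and $Q$ be the laws of $X_k$ given $\sigma_{k-s}$ and $\sigma_{k-\tau}$, and let $f=h_k-Qh_k$. The measure $|P-Q|$ has mass at most $4\varphi(s)$, so
$$\mathbb E[\zeta_k\mid\sigma_{k-s}]^2=(Pf-Qf)^2\le4\varphi(s)\,(Pf^2+Qf^2).$$
The right side has expectation $8\varphi(s)\mathbb E\zeta_k^2$. Therefore $|\mathbb E\zeta_{k-s}\zeta_k|\le\sqrt{8\varphi(s)}\,\|\zeta_{k-s}\|_2\|\zeta_k\|_2$. Summing over $k$ and $s$ proves (i), since $2\sqrt8<6$.

(ii) For $i\ge0$ let $I_i=\{j\in[m]:2^i\tau<n_j\le2^{i+1}\tau\}$. These indices are among the last $2^{i+1}\tau$ of $[m]$. The lemma gives $\sum_{I_i}a_j\le2^{i+1}\tau/m$, and so $\sum_{I_i}a_j/n_j\le2/m$.

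Define $\zeta_{k,i}$ like $\zeta_k$, keeping only the terms with $j\in I_i$, and let $S_i=\sum_k\zeta_{k,i}$. Then $M_m-F=\sum_iS_i$ and $\sum_k\mathbb E\zeta_{k,i}^2\le2/m$. We have $|\zeta_{k,i}|\le2^{-i}/\tau$, and $\zeta_{k,i}=0$ unless $n-k+1\le2^{i+1}\tau$. Thus the sum of $\zeta_{k,i}^2$ over one residue class is at most $2^{1-i}/\tau^2$.

Burkholder's inequality [4] states that $\mathbb E(\sum\xi_k)^4\le C\,\mathbb E(\sum\xi_k^2)^2$ for martingale differences $\xi_k$. Applying it to each class gives
$$\mathbb ES_i^4\le C\tau^3\cdot\frac{2^{1-i}}{\tau^2}\sum_k\mathbb E\zeta_{k,i}^2\le C\,2^{-i}\frac\tau m .$$
Let $i_0=\lceil2\log_2(1/\epsilon)\rceil$. Minkowski's inequality and the variance argument of (i) give, respectively,
$$\mathbb E\Big(\sum_{i\ge i_0}S_i\Big)^4\le C\epsilon^2\frac\tau m\qquad\text{and}\qquad\mathbb E\Big(\sum_{i<i_0}S_i\Big)^2\le\frac{2i_0\tau}m .$$
Apply Markov's inequality at level $\epsilon/3$ to these two bounds and to (1), and use $m\ge n/3$. ∎

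## 4 The classical missing mass

The first-cover estimator never asks whether an observation is covered by a later one. This may look wasteful, but such comparisons cannot be trusted. Consider the windowed Good-Turing estimator of [16], with window $\omega\ge1$,
$$W=\frac1n\sum_{k=1}^n\mathbf 1\{X_k\ne X_i\text{ for all }i\in[n]\text{ with }|i-k|\ge\omega\}.$$

**Proposition 4.1.** *Let $\tau\to\infty$, $n/\tau\to\infty$ and $\omega/n\to0$. There are discrete processes in $\mathcal P_\tau$ for which $M\to1$ and $\mathbb EW\to0$.*

The proof is in Section A.1. The error is in the dangerous direction, since $W$ reports almost perfect generalization when there is almost none. The next result shows that no other use of the sample improves on $F$ by more than a constant factor.

**Theorem 4.2.** *In the discrete case let $\tau\ge2$, $1/\tau\le\delta\le1/2$ and $\nu:=\delta n/\tau\ge C$. For every estimator $T$ there is a process in $\mathcal P_\tau$, with finitely many states, such that*
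$$\Pr\Big\{|T-M|\ge c\sqrt{\frac{\ln\nu}{\nu}}\Big\}\ge\frac\delta{256}.$$
*In particular, for $n\ge C\tau$ the minimax mean squared error over $\mathcal P_\tau$ is of order $(\tau/n)\ln(n/\tau)$.*

By Theorem 3.2 (ii), $|F-M|\le C\sqrt{(\ln\nu)/\nu}$ with probability at least $1-\delta$, so the two bounds match. They give the sample complexity stated in the introduction. The case $\delta=1/2$ shows that the logarithm is present with constant probability. It also shows that the minimax rate jumps from $1/n$ to $(\ln n)/n$ between $\tau=1$ and $\tau=2$. The theorem transfers to any space with infinitely many $t$-separated points, such as the real line.

The proof, in Section A.2, uses heavy and light symbols that look alike until they recur. Some blocks show several new symbols and others repeat a single one. The process makes the first kind heavier and the second kind lighter, which changes the covered mass but not the law of any one letter. The size of this tilt varies with time and can only be learned from recurrences. Each dyadic range of distances from the end of the path then contributes the same amount of uncertainty.

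## 5 The exact constant

Now let $\mathcal X$ be an infinite-dimensional separable Hilbert space, with $g$ its distance, and let
$$\mathcal R(n,\tau)=\inf_T\sup_{\mathbf X\in\mathcal P_\tau}\mathbb E(T-M)^2 .$$

**Theorem 5.1.** *(i) If $\tau\to\infty$ and $n/\tau\to\infty$, then $\mathcal R(n,\tau)=(1+o(1))(\tau/n)\ln(n/\tau)$, and $F$ attains this risk.*

*(ii) Let $\tau\ge2$ and $n\ge C\tau$. For every estimator $T$ there is a process in $\mathcal P_\tau$ with $\Pr\{|T-M|\ge c\}\ge c\,\tau/n$.*

Part (ii) matches Theorem 3.2 (ii) for errors of constant size. Maurer points out the lack of higher moment bounds for the metric Good-Turing estimator on iid data ([10], [11]). Under the mixing condition of [11] there is an obstruction for all estimators: already for $\tau=2$, no moment of the error decays faster than $1/n$ in the worst case.

The proof is in Section A.3. As in [10], Proposition 2.6, it uses rare points whose balls have large mass. The additional device is that a set depending on the past can be covered by $\tau$ sparse sets, each of which is independent of the past, in the manner of visual secret sharing [15]. The union of these sets is made to carry no information about its own mass on the points already observed.

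## 6 Conclusion and limitations

Under one-point mixing the missing mass, and with it the worst-case error of a Lipschitz class,

- can be estimated from both sides, independently of dimension,
- has minimax mean squared error of order $(\tau/n)\ln(n/\tau)$, and
- cannot be estimated with exponential confidence in general.

The results have the following limitations.

- The scale $t$ and the lag $\tau$ must be fixed in advance.
- The exact constant is established only in Hilbert space and for $\tau\to\infty$.
- For failure probabilities far below $1/\tau$, the tail bounds are matched only for errors of constant size.
- We do not claim optimality for polynomially decaying coefficients.

## A Remaining proofs

### A.1 Proof of Proposition 4.1

Let $\lambda=\lceil\sqrt{\min\{\tau,N\}}\rceil$, and let $u_b$, $b\in\mathbb Z$, be independent and uniform on $[\lambda N]$. Let $A_b$ be the set $\{u_{b-N},\dots,u_{b-1}\}$, filled up to cardinality $N$ with the smallest other positive integers. If $u_b\notin A_b$, then block $b$ repeats $u_b$. Otherwise its letters are independent and uniform on $A_b$. Every letter is uniform on $[\lambda N]$ given the past, so Lemma 2.1 applies.

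The sample contains only elements of $[N]$ and at most $2N$ of the $u_b$. Hence $M\ge1-3/\lambda$.

Given the past, each element of $A_b$ occurs in block $b$ with probability
$$p=\frac{1-(1-1/N)^\tau}{\lambda}\ge\frac{\min\{\tau,N\}}{2\lambda N}.$$
Let time $k\in[n]$ lie in block $b$. Then $X_k=u_b$ with probability at least $1-1/\lambda$, and $u_b\in A_{b'}$ for every later block $b'$ meeting the sample. If $i=n-k-\omega-\tau\ge0$, the interval $[k+\omega,n]$ contains at least $\lfloor i/\tau\rfloor$ complete blocks. They all miss $u_b$ with probability at most $(1-p)^{\lfloor i/\tau\rfloor}$. Summing over $k$ gives
$$\mathbb EW\le\frac1\lambda+\frac{\omega+\tau}n+\frac\tau{np}\to0 .\qquad∎$$

### A.2 Proof of Theorem 4.2

Put
$$R=\lfloor1/\delta\rfloor,\qquad\ell=\big\lfloor\sqrt{n/(R\tau)}\big\rfloor,\qquad P=2\ell^2R,\qquad K=16P .$$
Then $2\le R\le\tau$, and $\ell^2$ is of order $\nu$, so we may assume that $\ell$ is large. We have $N\le(\ell+1)^2R+2\le P$ and $n\ge(\ell+1)\ell\tau$.

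**The process.** The states are pairs $(u,z)$ of a *site* $u\in[K]$ and a sign $z$. For $\eta\in\{-1,1\}^K$ let
$$\pi_\eta(u,z)=\frac{1+\eta_uz/2}{2K}.$$
A clock counts the blocks modulo $P$. Each period consists of $2\ell R$ *epochs* of $\ell$ blocks, and the first $2\ell$ epochs are *active*. A site is *fresh* if it was not drawn in the preceding $P$ blocks.

Each block proposes a uniform site. If the epoch is active and the proposal is fresh, then with probability $1/2$ the block is *split*. It then discards the proposal and draws $R$ fresh sites uniformly without replacement. In all other cases the block is *whole*, and it draws just its proposal.

Any $P$ consecutive blocks draw at most $P+2\ell^2R=2P$ sites, so at least $7/8$ of the sites are always fresh. The clock and the draws of the last $P$ blocks form a finite Markov chain. We take a stationary version, in which the clock is necessarily uniform. This chain, together with the offset, is the *skeleton*.

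Every epoch receives an independent parameter $\theta$ with density $q(\theta)=6(1-4|\theta|)_+^2$. Given the skeleton and the parameters, every draw receives an independent sign $H$, with mean

- $1/2+\theta$ for a draw in a split block,
- $1/2-\theta$ for a fresh draw in a whole block of an active epoch,
- $1/2$ otherwise.

Draws of the first two kinds are *tilted*. A draw of site $u$ produces the letter $(u,\eta_uH)$, whose mass is $(1+H/2)/(2K)$. A block lists its letters in order and repeats the last one until it has length $\tau$.

Condition on the past and on the parameters, and fix a position in the next block. Its site is uniform. In an active epoch, each fresh site arrives there with probability $1/(2K)$ through a split block and with probability $1/(2K)$ through a whole block. So $H$ has mean $1/2$ given the site, and the letter has law $\pi_\eta$. By Lemma 2.1 the process is in $\mathcal P_\tau$ for every $\eta$. It suffices to prove the bound when $\eta$ is chosen uniformly at random.

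**Good skeletons.** With probability $1/(2R)$, time $n$ falls into one of the epochs $\ell+1,\dots,2\ell$ of its period. Condition on a clock and an offset for which this happens. The $\ell$ preceding epochs are then active and lie inside the sample. Number them $i=1,\dots,\ell$, going backwards.

A draw is *visible* if it fills a position in $[n]$. A visible draw is *lonely* if no other visible draw has the same site. In epoch $i$, let $b_i$ be the number of tilted draws that are not lonely. Let $d_i$ be the number of lonely tilted draws in split blocks, minus the number in whole blocks.

Tilted draws are fresh, and the sample meets at most $P$ blocks. So a tilted draw of epoch $i$ can fail to be lonely only if a later block meeting the sample proposes its site. There are at most $(i+1)\ell$ blocks from the start of epoch $i$ to time $n$, and the epoch draws at most $\ell R$ sites. Therefore
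$$\mathbb Eb_i\le\frac{(i+1)\ell^2R}K\le\frac i{16},\qquad\mathbb Ed_i\ge\frac78\cdot\frac{R-1}2\,\ell-\mathbb Eb_i\ge\frac{3\ell R}{16}.$$
Let $\Lambda=\sum_{i\le\ell}1/i$. Call the skeleton *good* if its clock and offset are as above and
$$\sum_i\frac{d_i}i\ge\frac{\ell R\Lambda}{16}\qquad\text{and}\qquad\sum_i\frac{b_i}{i^2}\le\Lambda. \tag{4}$$
Since $d_i\le\ell R$, the first inequality has conditional probability at least $1/8$. By Markov's inequality the second fails with conditional probability at most $1/16$. So the skeleton is good with probability at least $1/(32R)$.

**What the sample reveals.** Fix a good skeleton and the parameters of all epochs except $\theta=(\theta_1,\dots,\theta_\ell)$. Let $Y$ be the vector of the signs $H$ of the visible draws that are not lonely. Let $S$ be the sum of $H$ over the lonely draws.

Consider the signs $\eta_uH$ at the lonely draws, and the signs $\eta_u$ at the other visible sites. They are jointly uniform and independent of $\theta$ and of all the $H$, so we may fix them too. The sample is now a function of $Y$, and $M$ is a function of $Y$ minus $S/(4K)$. Thus for some function $\psi$,
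$$T-M=\frac{S-\psi(Y)}{4K}. \tag{5}$$

**A shift of the parameters.** We use a shift argument related to the van Trees inequality [9]. Let
$$\Delta_i=\frac1{20\,i\sqrt\Lambda},\qquad\mu=\sum_id_i\Delta_i\ge\frac{\ell R\sqrt\Lambda}{320}.$$
The joint density $p$ of $(\theta,Y)$ is Lipschitz in $\theta\in\mathbb R^\ell$, and the coordinates of the score $\nabla_\theta\ln p$ are independent and centered. The Fisher information of $q$ is $\int q'^2/q=192$. A tilted sign has mean in $[1/4,3/4]$, so it adds at most $(1-9/16)^{-1}<3$. By (4), the total variation distance between the laws of $(\theta,Y)$ and $(\theta+\Delta,Y)$ is at most
$$\frac12\,\mathbb E|\langle\Delta,\nabla_\theta\ln p\rangle|\le\frac12\Big(\sum_i\Delta_i^2(192+3b_i)\Big)^{1/2}\le\frac12\Big(\frac{384+3\Lambda}{400\Lambda}\Big)^{1/2}\le\frac12. \tag{6}$$

Generate the lonely signs from a vector $V$ of independent uniform variables on $[-1,1]$, independent of $(\theta,Y)$. A sign is $+1$ when its variable does not exceed its prescribed mean. This defines $S=S(\theta,V)$.

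Given $\theta$, the difference $S(\theta+\Delta,V)-S(\theta,V)$ is a sum of independent terms. A lonely tilted draw of epoch $i$ contributes with probability $\Delta_i/2$, and its contribution is then $+2$ in a split block and $-2$ in a whole block. So the difference has mean $\mu$ and variance at most $2\ell R\sum_i\Delta_i\le32\mu$. By Chebyshev's inequality it is below $\mu/2$ with probability at most $128/\mu\le1/4$.

Now let
$$E_0=\{|S(\theta,V)-\psi(Y)|<\mu/4\},\qquad E_1=\{|S(\theta+\Delta,V)-\psi(Y)|<\mu/4\}.$$
We have just shown that $\Pr(E_0\cap E_1)\le1/4$, so $\Pr E_0+\Pr E_1\le5/4$. By (6), $\Pr E_0-\Pr E_1\le1/2$. Hence $\Pr E_0\le7/8$.

Removing the conditioning and using (5), we obtain with probability at least $1/(256R)\ge\delta/256$ that
$$|T-M|\ge\frac\mu{16K}\ge c\,\frac{\sqrt\Lambda}\ell\ge c\sqrt{\frac{\ln\nu}\nu}.$$
The last assertion of the theorem follows from the case $\delta=1/2$ and Theorem 3.2 (i). ∎

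### A.3 Proof of Theorem 5.1

The upper bound is Theorem 3.2 (i). For the lower bounds fix $r\ge2$ and $\lambda>0$. Assume that $N$ is large, and put $\rho=\lambda/N$ and $K=(N\tau)^3$.

**The space.** Form a graph whose vertices are *leaves* $u\in[K]$ and *hubs* $(A,a)$, where $A\subseteq[K]$ and $a\in[K]$ is a *tag*. Join $u$ to $(A,a)$ if $u\in A$. Let $D$ be the number of vertices and $\Gamma$ the adjacency matrix.

The matrix $I+\Gamma/D$ is positive definite, so it is the Gram matrix of vectors in $\mathbb R^D$. Their squared distances are $2-2/D$ for adjacent vertices and $2$ for other distinct vertices. After rescaling, the ball $B(x)$ about a vertex contains $x$, its neighbors and no other vertex.

Apply an independent Haar-distributed orthogonal transformation of $\mathbb R^D$. This does not change $M$, and it suffices to prove the bounds on average over the transformation. Given any process on the vertices, the law of the transformed sample depends only on its Gram matrix. So the sample reveals only which of its vertices are equal or adjacent.

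**The process.** Each block is independently a *leaf block* with probability $1-\rho$, and a *hub block* otherwise. A leaf block repeats a uniform leaf. A hub block *marks* some leaves, as follows.

Call a leaf *available* if it was not marked in the preceding $N$ blocks, and *recent* if it was the letter of one of them. The hub block draws $\theta\sim\mathrm{Beta}(1,r-1)$, which has mean $1/r$. It then marks the available leaves independently, the recent ones with probability $1/r$ and the others with probability $\theta$.

Independently of this, the block draws a set $Z$ containing each leaf independently with probability $1/\tau$. It also draws independent uniform indices $\iota(u)\in[\tau]$ and tags $a_1,\dots,a_\tau\in[K]$. Its $i$-th letter is $(A_i,a_i)$, where
$$A_i=\{u\text{ marked}:\iota(u)=i\}\cup\{u\in Z: u\text{ not marked}\}.$$
Given the past and the marks, $A_i$ contains each leaf independently with probability $1/\tau$. So every letter has one fixed law $\pi$ given the earlier blocks. On the other hand, $\bigcup_iA_i$ consists of $Z$ and all the marked leaves.

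The types, leaves and marked sets of the last $N$ blocks form a finite Markov chain. We take a stationary version and apply Lemma 2.1.

Let $w$ be the probability that a given leaf is available. The leaf is marked in a given block with probability $w\rho/r$, and at most once in $N$ consecutive blocks. Thus $1-w=Nw\rho/r$, which gives
$$w=\frac r{r+\lambda}.$$
Let $M'$ be the fraction of leaves not covered by the sample. The hubs have total mass $\rho$, so $|M-M'|\le\rho$.

**The last hub block.** For convenience give tags to the leaf blocks too. For $1\le s\le N-3$ let $E_s$ be the event that

- block $-s$ is a hub block,
- blocks $-s+1,\dots,0$ are leaf blocks, and
- the tags of blocks $-N+1,\dots,0$ are all distinct.

These events are disjoint, and
$$\Pr E_s\ge(1-1/N)\,\rho(1-\rho)^s. \tag{7}$$
Condition on $E_s$. Then block $-s$ lies inside the sample. Apart from their tags, the earlier blocks keep their law. From now on $\theta$, $Z$, marks, availability and recency refer to block $-s$.

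Call a leaf *exposed* if it is the letter of one of the blocks $-s-N,\dots,0$. There are at most $2N$ exposed leaves, and they include all recent leaves and all leaves of the sample.

Let $\mathcal G_0$ be generated by the offset, the construction before block $-s$, the letters of blocks $-s+1,\dots,0$, and the variables $Z$, $\iota$, $a_i$ of block $-s$. It is independent of $\theta$. Let $\mathcal G$ be generated by $\mathcal G_0$ and the marks of the exposed leaves. The hubs in the sample are distinct, so the Gram matrix of the sample is $\mathcal G$-measurable. Hence $T$ and $M'$ are independent given $\mathcal G$, and
$$\mathbb E[(T-M')^2\mid\mathcal G]\ge\operatorname{Var}(M'\mid\mathcal G).$$

Let $Q$ be the set of available, unexposed leaves that lie neither in $Z$ nor in a hub of the sample from an earlier block. This set is $\mathcal G_0$-measurable. For a leaf outside $Q$, $\mathcal G$ determines whether it is covered. A leaf in $Q$ is covered exactly if it is marked, which has probability $\theta$ given $\mathcal G$ and $\theta$. Therefore
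$$\operatorname{Var}(M'\mid\mathcal G)\ge(|Q|/K)^2\operatorname{Var}(\theta\mid\mathcal G).$$
An available leaf can lie in a hub of one of the preceding $N$ blocks only through the set $Z$ of that block. The expected number of hub blocks among them is $\lambda$, so
$$\frac{\mathbb E|Q|}K\ge\gamma:=\Big(w-\frac{\lambda+1}\tau-\frac{2N}K\Big)_+ .$$

The only information about $\theta$ in $\mathcal G$ comes from the marks of the exposed leaves that are available and not recent. Their number $J$ is $\mathcal G_0$-measurable. They are letters of the last $s$ blocks, so $\mathbb EJ\le sw$. The Beta-binomial formula for the expected posterior variance gives
$$\mathbb E[\operatorname{Var}(\theta\mid\mathcal G)\mid\mathcal G_0]=\frac v{r+J},\qquad v=\frac{r-1}{r(r+1)}.$$
By the Cauchy-Schwarz inequality we conclude that
$$\mathbb E[(T-M')^2\mid E_s]\ge v\,\mathbb E\Big[\frac{(|Q|/K)^2}{r+J}\,\Big|\,E_s\Big]\ge\frac{v\gamma^2}{r+sw}. \tag{8}$$

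**(i)** Take $\lambda=r^2$, so that $w=1/(r+1)$. As $\tau,N\to\infty$ with $r$ fixed, we have $\gamma\to w$, and $(1-\rho)^s\to1$ uniformly for $s\le N/\ln N$. Multiplying (7) and (8) and summing over these $s$ gives
$$\mathbb E(T-M')^2\ge(1-o(1))\,\lambda vw\,\frac{\ln N}N=(1-o(1))\,\frac{r(r-1)}{(r+1)^2}\,\frac{\ln N}N,$$
uniformly in $T$. Since $|M-M'|\le\lambda/N$, the same bound holds for $M$. Finally $N\sim n/\tau$, and $r$ can be arbitrarily large.

**(ii)** Take $r=2$ and $\lambda=1/4$. Then $w=8/9$ and $v=1/6$, and $\gamma\ge1/4$ for every $\tau\ge2$ once $N$ is large. For $s=1$ the right side of (8) is at least $1/288$. We may assume that $T\in[0,1]$, so
$$\Pr\{|T-M'|\ge1/24\mid E_1\}\ge\frac1{288}-\frac1{576}=\frac1{576}.$$
For large $N$ we have $\rho\le1/48$, and (7) gives $\Pr\{|T-M|\ge1/48\}\ge c\,\tau/n$. ∎
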